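# Optimal Designs for Interpolation of Very Smooth Random Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian process on the line is observed without noise and interpolated by kriging. We prove that the grid $h\mathbb Z$ has exactly the smallest average mean-square error among all designs of density at most $1/h$. The spectral density must satisfy two regularity conditions, and its local decay exponent at the frequency $\pi/h$ must exceed an absolute constant, which we do not compute. The result covers the Gaussian and Cauchy covariances for all sufficiently small $h$, and splines of all sufficiently high orders. It gives the sharp asymptotic error and asymptotically optimal designs for integrated Wiener processes of sufficiently high order.

---

Let $f$ be a centered stationary Gaussian process with covariance $\frac1{2\pi}\int e^{i\omega t}F(\omega)\,d\omega$. We observe

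$$Y_j=f(X_j),$$

where the design $X=\{X_j\}\subset\mathbb R$ is locally finite. The best interpolation at $t$ has the error

$$\sigma_X^2(t)=\inf_c\frac1{2\pi}\int\Big|e^{i\omega t}-\sum_jc_je^{i\omega X_j}\Big|^2F(\omega)\,d\omega,\tag1$$

where the infimum is over finite sums. Formula (1) also applies to the generalized process with $F(\omega)=\omega^{-2m}$, for which the best interpolation is a spline of degree $2m-1$. The risk of a design is

$$\rho(X)=\liminf_{T\to\infty}\frac1{2T}\int_{-T}^T\sigma_X^2(t)\,dt .$$

For the grid, the Kolmogorov–Wiener theory gives

$$\rho_h:=\rho(h\mathbb Z)=\frac1{2\pi}\int F(\omega)[1-\mu(\omega)]\,d\omega,\qquad \mu(\omega)=\frac{F(\omega)}{\sum_jF(\omega+2\pi j/h)}.\tag2$$

Golubev and Krymova fix this design and find the filter that is minimax over a class of spectra. We ask whether the design itself can be improved. Some condition on the spectrum is needed: the grid misses half the variance of a random sinusoid of frequency $\pi/h$, whereas two generic points determine it.

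For Markov processes the error is a sum over the gaps, and explicit optimal designs are known (see Dette and Solinus). For differentiable processes the error in one gap depends on all the nodes. Speckman found the asymptotic error of quantile designs for integrated Wiener processes. Ritter proved that quantile designs are asymptotically optimal for *integration* at every order. For mean-square *interpolation* of these processes from their values, such a theorem was, to our knowledge, available only for $m=1$.

The general lower bound of Micchelli and Wahba is the Karhunen–Loève tail. On the line it becomes $\frac1{2\pi}\int_{|\omega|>\pi/h}F$, which is strictly below $\rho_h$ for the spectra considered here. Symmetry makes equal spacing a critical point (see Schreiber for the circle), but does not decide global optimality.

- *Golubev, Yu., Krymova, E.* Minimax interpolation of smooth random processes. S.A.P.S. X, Le Mans, 2015.
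- *Dette, H., Solinus, R.* Optimal sampling designs for spatio-temporal prediction. arXiv:2612.18430.
- *Speckman, P.* $L_p$ approximation of autoregressive Gaussian processes. Tech. report, Univ. of Oregon, 1979.
- *Ritter, K.* Asymptotic optimality of regular sequence designs. Ann. Statist. 1996. Vol. 24. P. 2081–2096.
- *Ritter, K.* Average-Case Analysis of Numerical Problems. Springer, 2000.
- *Micchelli, C. A., Wahba, G.* Design problems for optimal surface interpolation. Tech. report 565, Univ. of Wisconsin, 1979.
- *Schreiber, J.* Spectral landmarks. arXiv:2611.20336.

## Optimality of the Equidistant Design

Put $a=1/F$ and define the local decay exponent

$$S(\omega)=\omega\,a'(\omega)/a(\omega),\qquad\omega>0 .$$

Thus $S\equiv2m$ for $F=\omega^{-2m}$. We assume the following.

**A1.** The function $a$ is even and convex on $\mathbb R$, and positive and continuously differentiable on $(0,\infty)$. The function $S$ is nondecreasing.

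**A2.** The function $S(\omega)/\omega^2$ is nonincreasing for $\omega\ge\pi/(2h)$.

**Theorem 1.** *There is an absolute constant $s_0$ such that, under A1, A2 and $S(\pi/h)\ge s_0$, the following hold.*

1. *If $\limsup_{T\to\infty}\#(X\cap[-T,T])/(2T)\le1/h$, then $\rho(X)\ge\rho_h$.*
2. *Among periodic designs of density $1/h$, only the shifts of $h\mathbb Z$ attain $\rho_h$.*
3. *If $X$ has at most $n$ points and $I$ is an interval of length $nh$, then $\int_I\sigma_X^2\ge nh\,\rho_h$.*

Direct computation of $S$ shows that the theorem applies in these cases.

| Model | Sufficient condition |
|---|---|
| covariance $\exp(-t^2/2\ell^2)$ | $h\le\pi\ell/\sqrt{s_0}$ |
| covariance $(1+t^2/\ell^2)^{-1}$ | $h\le\pi\ell/s_0$ |
| $F=\lvert\omega\rvert^{-2m}$, $m$ real | $2m\ge s_0$, any $h$ |
| $F=(\omega^2+\alpha^2)^{-m}$ | $m\ge s_0$, $\alpha h\le\pi$ |
| $F=(\omega^{2m}+\alpha^{2m})^{-1}$ | $m\ge s_0$, $\alpha h\le\pi/4$ |

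The theorem does not settle low orders such as cubic splines.

The proof factors the error covariance of the grid as a sine times a cofactor. We replace the sine by a function that vanishes on $X$, built from a Blaschke product. This bounds the risk from below in terms of one probability distribution on frequencies. The number of nodes controls the mean of this distribution, and a tangent-line inequality finishes the argument.

## Interpolation on the Grid

Rescale so that $h=\pi$ and $a(1)=1$. Write $\rho=\rho_\pi$ and $s=S(1)$, and assume $s\ge40$. The letters $C,c$ denote positive absolute constants, and $r,q$ denote odd integers. Limits as $s\to\infty$ are uniform over all $F$ satisfying A1 and A2.

For $\psi(u)=\frac1{2\pi}\int\hat\psi(\omega)e^{i\omega u}d\omega$ with $\hat\psi\in L_1$, put $\|\psi\|^2=\frac1{2\pi}\int a|\hat\psi|^2$. If $\psi$ is real, has finite norm and vanishes on $X-t$, then (1) and the Cauchy–Schwarz inequality give

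$$\sigma_X^2(t)\ge2\psi(0)-\|\psi\|^2.\tag3$$

For $\omega-\omega'\in2\mathbb Z\setminus\{0\}$ let $P(\omega,\omega')=F(\omega)\mu(\omega')=F(\omega')\mu(\omega)$. Define

$$w_r(\eta)=\sum_{q:\ qr<0}P(\eta+r,\eta+q),$$

$$M(\omega)=\sum_r\operatorname{sgn}(r)\,w_r(\omega-r)=-\sum_{j\ne0}jP(\omega,\omega+2j),\qquad\lambda(y)=\frac1{2\pi}\int M(\omega)\mu(\omega-y)\,d\omega .$$

Then $w_{-r}(\eta)=w_r(-\eta)$, and $M,\lambda$ are odd. For $r>0$ put

$$\Omega_r(\eta)=\Omega_{-r}(-\eta)=\max(\eta+r,1-\eta)\ge1+|\eta|.$$

**Lemma 1.** *The functions $\mu,M,w_r$ are locally Lipschitz, and*

$$a(\omega)\le e^{-s(1-|\omega|)/3}\quad\text{for }|\omega|\le1,\tag4$$

$$\mu+\frac{|\mu'|}s\le C\max(1,|\omega|)^{-s/2},\qquad|M|+\frac{|M'|}s\le C\big(1+\big||\omega|-1\big|\big)^{-s/2}.\tag5$$

*For real $x$ and $\zeta=(|x|-1)_+$,*

$$\max\{1,a(\eta+x)\}\Big[w_r(\eta)^2+\frac{w_r'(\eta)^2}{s^2}\Big]\le Ce^{s\zeta+6s\zeta^2}\,\Omega_r(\eta)^{-s/2}.\tag6$$

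*As $s\to\infty$, locally uniformly in $\xi$ together with first derivatives,*

$$a\Big(1+\frac\xi s\Big)\to e^\xi,\qquad\mu\Big(1+\frac\xi s\Big)\to\frac{1-\tanh\xi}2,\qquad w_{\pm1}\Big(\frac\xi s\Big),\ M\Big(1+\frac\xi s\Big)\to\frac1{2\cosh\xi}.\tag7$$

*The values of $\mu$ converge uniformly on $\xi\ge-3s/2$.*

*Proof.* On $[1/2,1]$, A2 gives $S(\omega)\ge s\omega^2$, so $a(\omega)\le e^{-s(1-\omega^2)/2}$. Since $a$ is monotone on $[0,1]$, (4) follows.

For $\omega\ge1$, A1 gives $a(\omega)\ge\omega^s$. Condition A2 gives $S(\omega)\le s\omega^2$ and

$$2\log a(\omega)=2\int_1^\omega\frac{S(v)}v\,dv\ge S(\omega)(1-\omega^{-2})\ge S(\omega)-s .$$

Hence $(\log a)'\le\sqrt{s(s+2\log a)}$ there. With $\bar a=\max(a,1)$, the function $\sqrt{s+2\log\bar a}$ is therefore Lipschitz with constant $\sqrt s$. Convexity gives $|a'|\le s$ on $[-1,1]$. Using $|\zeta|\sqrt{2s\log\bar a}\le0.1\log\bar a+5s\zeta^2$, we obtain

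$$|a'|\le Cs\,\bar a^{1.1},\qquad\bar a(\omega+\zeta)\le\bar a(\omega)^{1.1}e^{s|\zeta|+6s\zeta^2}\quad(\zeta\in\mathbb R).\tag8$$

In particular, $F+|F'|/s\le CF^{0.9}$ for $|\omega|\ge1$.

For $|\omega|\le1$, the sum $\Sigma(\omega)=\sum_{j\ne0}F(\omega+2j)$ satisfies $\Sigma+|\Sigma'|/s\le C$. Also

$$\mu(\omega)=\frac1{1+a(\omega)\Sigma(\omega)},\qquad\mu(\omega+2j)=a(\omega)\mu(\omega)F(\omega+2j).$$

This proves the bound for $\mu$ in (5), and shows that $1-\mu\le Ca$ on $[-1,1]$.

Write $P$ as $F$ at the argument of larger modulus times $\mu$ at the other. Then $P$, and $s^{-1}$ times its derivative under a common shift, are bounded by $CF(\max(|\omega|,|\omega'|))^{0.9}$. In the term $|q|=2j-1$ of $w_r$, this maximum is at least $\max(\Omega_r,j)$. In the $j$th term of $M$, it is at least $\max(1+||\omega|-1|,|j|)$. For $\Omega\ge1$,

$$F(\max(\Omega,|j|))^{0.9}\le F(\Omega)^{0.8}|j|^{-s/10}.$$

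Summation gives the bound for $M$, and $w_r+|w_r'|/s\le CF(\Omega_r)^{0.8}$. Since $|\eta+x|\le\Omega_r+\zeta$, (8) yields (6).

Finally, $S(1+\xi/s)/s\to1$ by A1 and A2, which gives the first limit in (7). Near $\omega=1$, all aliases other than $\omega$ and $\omega-2$ contribute $O(2^{-s/2})$, together with their $\xi$-derivatives. This gives the other limits. Uniformity for $\mu$ follows from (4), (5) and $1-\mu\le Ca$. ∎

Let $W_r$ be the function with Fourier transform $w_r$, so that $W_{-r}=\overline{W_r}$. For $\theta\in\mathbb R$ define

$$E_\theta(\omega)=\sum_j\mu(\omega+2j)e^{2ij\theta},\qquad\hat\varphi_\theta=F\,(1-\overline{E_\theta}),$$

$$I_\theta\psi=\frac1{2\pi}\int\hat\psi E_\theta\,d\omega,\qquad H_\theta=2i\sum_r\operatorname{sgn}(r)e^{-ir\theta}W_r .$$

The functions $\varphi_\theta,H_\theta$ are real, and $I_\theta$ is real on real functions. In the inner product associated with $\|\cdot\|$,

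$$\langle\psi,\varphi_\theta\rangle=\psi(0)-I_\theta\psi.\tag9$$

**Lemma 2.** *We have $\|\varphi_\theta\|^2=\sigma_{\pi\mathbb Z}^2(\theta)$, and*

$$\varphi_\theta(u)=\sin(\theta+u)H_\theta(u),\qquad I_\theta\big(e^{ixu}H_\theta\big)=2i\sum_r\lambda(r-x)e^{-ir\theta}.\tag{10}$$

*Proof.* Minimize on each coset of $2\mathbb Z$ separately. Among 2-periodic functions, $e^{i\omega\theta}E_\theta(\omega)$ is the closest to $e^{i\omega\theta}$ in the metric of $L_2(F\,d\omega/2\pi)$. The squared distance is $\|\varphi_\theta\|^2$.

This minimizer can be approximated by 2-periodic trigonometric polynomials, which proves the first assertion. If $F$ is not integrable, note that $F\le|\omega|^{-s}$ on $[-1,1]$ and fix an integer $l\ge s/2$. Subtract a trigonometric polynomial matching $e^{i\omega\theta}$ to order $l$ at zero, and approximate the remainder by $(1-e^{i\pi\omega})^l$ times trigonometric polynomials.

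The Fourier transform of $\sin(\theta+u)H_\theta(u)$ is

$$\Big(\sum_{j\ge0>l}-\sum_{j>0\ge l}\Big)P(\omega+2j,\omega+2l)\big(e^{-2ij\theta}-e^{-2il\theta}\big).$$

Only the terms with $j=0$ or $l=0$ survive. Their sum is $\sum_{j\ne0}P(\omega,\omega+2j)(1-e^{-2ij\theta})=\hat\varphi_\theta(\omega)$.

Finally,

$$I_\theta(e^{ixu}H_\theta)=2i\sum_{q,j}\operatorname{sgn}(q)e^{-i(q-2j)\theta}\frac1{2\pi}\int w_q(\eta)\mu(\eta+x+2j)\,d\eta .$$

Substitute $r=q-2j$ and $\omega=\eta+q$. All series converge absolutely by Lemma 1. ∎

## A Lower Bound for Arbitrary Designs

Fix an integer $N\ge1$ and a bounded real function $k$ on $(0,\infty)$ that vanishes for $x>2$. Below, $x$ runs over $\{1/N,2/N,\dots\}$, and $\operatorname{Av}$ is the average over a $t$-interval of length $2\pi N$.

**Lemma 3.** *For any $2N$ real points there is a smooth function $b(t)=\sum_xb_xe^{ixt}$ with*

$$|b(t)|\equiv1,\qquad\sum_xx|b_x|^2\le1+\frac1N,$$

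*such that $B(t)=\operatorname{Im}\sum_xk(x)b_xe^{ixt}$ vanishes at these points.*

The use of Borsuk's theorem on a family of Blaschke products comes from the theory of widths of analytic functions.

- *Fisher, S. D., Micchelli, C. A.* The $n$-width of sets of analytic functions. Duke Math. J. 1980. Vol. 47. P. 789–801.

*Proof.* We use the Carathéodory–Fejér theorem. For $\gamma\in\mathbb C^{N+1}\setminus\{0\}$, there is a unique analytic function of least supremum norm in the unit disc whose first $N+1$ Taylor coefficients are $\gamma$. It is a positive multiple of a Blaschke product $g_\gamma$ of degree at most $N$.

The least norm is a norm in $\gamma$, hence continuous. By uniqueness and Montel's theorem, every Taylor coefficient of $g_\gamma$ is continuous and odd in $\gamma$.

Put $b(t)=zg_\gamma(z)$ with $z=e^{it/N}$. The values of $B$ at the given points define an odd continuous map from the sphere $S^{2N+1}$ to $\mathbb R^{2N}$. By the Borsuk–Ulam theorem it has a zero. Also $\sum_xx|b_x|^2=\operatorname{Av}(-ib'/b)=(1+\deg g_\gamma)/N$. ∎

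The numbers $|b_x|^2$ form a probability distribution, and we write $\mathbf E_bg=\sum_x|b_x|^2g(x)$. Define

$$e^{i\theta(t)}=b(t),\qquad\psi_t(u)=B(t+u)H_{\theta(t)}(u),\qquad L=\operatorname{Av}\big[2\psi_t(0)-\|\psi_t\|^2\big].$$

Put also

$$Q_r(x)=\big\|(k(x)e^{ixu}-e^{iu})W_r\big\|^2,\qquad d_r(x)=\frac{k(x)\lambda(r-x)}{r-x}\quad(r\ge3),$$

with $d_r(x)=0$ for $x>2$.

**Lemma 4.** *We have*

$$L\ge\rho+4\,\mathbf E_b[k(x)\lambda(1-x)]-4A_1^2-4A_2,\tag{11}$$

*where*

$$A_1=\sum_{r>0}\big(\mathbf E_b[Q_r+Q_{-r}]\big)^{1/2},$$

$$A_2=\big(\mathbf E_b[(1-x)^2\mathbf 1_{x\le2}]\big)^{1/2}\sum_{r\ge3}r\big(\mathbf E_b[(d_r(x)-d_r(1))^2]\big)^{1/2}.$$

*Proof.* By (9), with $\theta=\theta(t)$,

$$2\psi_t(0)-\|\psi_t\|^2=\|\varphi_\theta\|^2+2I_\theta\psi_t-\|\psi_t-\varphi_\theta\|^2.$$

We average the three terms in turn.

Since $\operatorname{Av}b^j=0$ for all $j\ge1$, the phase $\theta(t)$ is uniformly distributed modulo $2\pi$. By Lemma 2, the first term has average $\rho$.

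By (10), the second term has average $4\operatorname{Re}\sum_rJ_r$, where

$$J_r=\operatorname{Av}\Big[b(t)^{-r}\sum_xk(x)\lambda(r-x)b_xe^{ixt}\Big].$$

For $r<0$ only positive frequencies occur, so $J_r=0$. Also $J_1=\mathbf E_b[k(x)\lambda(1-x)]$.

Let $r\ge3$ and $D=-i\,d/dt$. Then $(r-D)b^r=rb^{r-1}(1-D)b$. Multiplication by $b$ only raises frequencies. Hence the coefficients of this function at $x\le2$ are unchanged if $(1-D)b$ is replaced by

$$v(t)=\sum_{x\le2}(1-x)b_xe^{ixt}.$$

Moreover, $\operatorname{Av}[b\,\overline{b^{r-1}v}]=\overline{\operatorname{Av}[b^{r-2}v]}=0$. Therefore

$$J_r=r\operatorname{Av}\Big[\overline{b^{r-1}v}\,\sum_x\big(d_r(x)-d_r(1)\big)b_xe^{ixt}\Big].$$

Since $|b|=1$, the Cauchy–Schwarz inequality gives $\sum_{r\ge3}|J_r|\le A_2$.

For the third term, (10) gives $\psi_t-\varphi_\theta=\varepsilon_tH_\theta$, where

$$\varepsilon_t(u)=\operatorname{Im}\sum_xb_xe^{ixt}\big(k(x)e^{ixu}-e^{iu}\big).$$

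Thus $\|\psi_t-\varphi_\theta\|\le4\sum_{r>0}\|\varepsilon_tW_r\|$. Parseval's identity in $t$ gives $\operatorname{Av}\|\varepsilon_tW_r\|^2=\frac14\mathbf E_b[Q_r+Q_{-r}]$. By Minkowski's inequality, $\operatorname{Av}\|\psi_t-\varphi_\theta\|^2\le4A_1^2$. ∎

## Steep Spectral Densities

We now choose $k$. Put

$$\nu=s(x-1)>-s,\qquad\tau(\nu)=\tanh(\nu/2),\qquad V(\nu)=\min(\nu^2,|\nu|).$$

Regarding $k$ as a function of $\nu$, set

$$k=\begin{cases}|\nu|,&\nu<-4,\\ \frac12(2+\tau)e^{-\nu},&|\nu|\le4,\\ 0,&\nu>4.\end{cases}$$

Thus $k=1$ at $\nu=0$, and $0\le k\le Cs$.

**Lemma 5.** *Let $Q_*=k^2e^\nu-2k(1+\tau)+1$. Then*

$$G(\nu):=\nu-2k\tau-2Q_*\ge cV(\nu).$$

*Proof.* We have $G=\nu-2+2k(2+\tau)-2k^2e^\nu$. For $\nu>4$ this is at least $\nu/2$. For $\nu<-4$ it is at least $|\nu|-2-32e^{-4}\ge|\nu|/3$.

On $[-4,4]$ we have $G=\nu-2+\frac12(2+\tau)^2e^{-\nu}$, which is positive for $\nu\ge2$. For $-4\le\nu<2$ write

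$$G=(2-\nu)(e^g-1),\qquad g=\log\frac{(2+\tau)^2e^{-\nu}}{2(2-\nu)}.$$

Then $g(0)=0$ and

$$g'=\frac{(1+\tau+\tau^2)(\nu-2\tau)+\tau(1+2\tau^2)}{(2-\nu)(2+\tau)}.$$

Both terms of the numerator have the sign of $\nu$. Hence $G>0$ for $\nu\ne0$. Since $G\sim\nu^2/8$ at zero, the assertion follows by compactness. ∎

**Lemma 6.** *There is an absolute constant $s_0$ such that, for $s\ge s_0$, every $N$ and every $b$ from Lemma 3,*

$$L\ge\rho+\frac cs\,\mathbf E_bV-\frac1N.\tag{12}$$

*Proof.* We compare each term of (11) with its limit as $s\to\infty$. Every error must be small relative to $V$, which vanishes to second order at $\nu=0$. This is what gives exact optimality at finite $s$.

The substitution $z=e^\xi$ gives

$$\frac1\pi\int\frac{e^\xi\,d\xi}{\cosh\xi\,\cosh(\xi-\nu)}=1+\tau(\nu),\quad\text{equivalently}\quad\frac1\pi\int\frac{\tanh(\xi+\nu)}{\cosh\xi}\,d\xi=\tau(\nu).\tag{13}$$

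*The linear term.* Put $\Lambda(\nu)=4s\lambda(\nu/s)$. Since $M$ is odd and $\mu$ is even,

$$\Lambda(\nu)=\frac2\pi\int_{-s}^\infty M\Big(1+\frac\xi s\Big)\Big[\mu\Big(1+\frac{\xi-\nu}s\Big)-\mu\Big(1+\frac{\xi+\nu}s\Big)\Big]d\xi .$$

By Lemma 1, (13) and dominated convergence, $\Delta=\Lambda-\tau$ tends to zero uniformly on $|\nu|\le s$. Since $\lambda''(y)=-\frac1{2\pi}\int M'(\omega)\mu'(\omega-y)\,d\omega$, the same argument gives $\Delta\to0$ in $C^2[-4,4]$.

Let $\kappa=2\Lambda'(0)$, so that $\kappa\to1$. Then

$$(\kappa\nu-2k\Lambda)-(\nu-2k\tau)=2\Delta'(0)\nu-2k\Delta(\nu).$$

On $[-4,4]$ the right side is $o(1)\nu^2$, because $\Delta(0)=0$ and $k-1=O(\nu)$. Elsewhere it is $o(1)|\nu|$. Consequently

$$8s\,\mathbf E_b[k\lambda(1-x)]=\mathbf E_b[\nu-2k\tau]-\kappa\,\mathbf E_b\nu+o(1)\,\mathbf E_bV.\tag{14}$$

*The term $A_1$.* Define $\Gamma_r(\nu)\in L_2(d\xi)$ by

$$\Gamma_r(\nu)(\xi)=a(1+\xi/s)^{1/2}\,w_r\big((\xi-\nu)/s\big).$$

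Then $Q_r=\|k\Gamma_r(\nu)-\Gamma_r(0)\|_2^2/(2\pi s)$. For $-s\le\nu\le4$, integration of (6) gives

$$\|\Gamma_r(\nu)\|_2^2+\|\Gamma_r'(\nu)\|_2^2\le C\Big(\frac{|r|+1}2\Big)^{1-s/2}.$$

Hence, for all $\nu>-s$,

$$\|k\Gamma_r(\nu)-\Gamma_r(0)\|_2\le Cs\Big(\frac{|r|+1}2\Big)^{1/2-s/4}\min(|\nu|,1).$$

The sum of these coefficients over $|r|\ge3$ is $o(1)$.

Now let $r=\pm1$. By (6) and (7), $\Gamma_r$ converges in $C^1([-R,4];L_2)$, for each $R$, to

$$\Gamma_*(\nu)(\xi)=\frac{e^{\xi/2}}{2\cosh(\xi-\nu)}.$$

For $-s\le\nu\le0$ we also have $\|\Gamma_r(\nu)\|_2^2\le Ce^{-|\nu|/12}$. To see this, put $\eta=(\xi-\nu)/s$. If $|\eta|\le|\nu|/(2s)$, then (4) gives $a(x+\eta)\le e^{-|\nu|/6}$, and $\int w_r^2\,d\xi\le C$. Otherwise (6) bounds the integrand by $Ce^{-|\nu|/12}(1+|\eta|)^{-s/4}$.

By (13), $\|\Gamma_*(\nu)\|_2^2=\pi e^\nu/4$. It follows that, uniformly in $\nu>-s$,

$$\big\|[k\Gamma_r(\nu)-\Gamma_r(0)]-[k\Gamma_*(\nu)-\Gamma_*(0)]\big\|_2=o(1)\min(|\nu|,1).$$

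Again by (13),

$$\|k\Gamma_*(\nu)-\Gamma_*(0)\|_2^2=\frac\pi4Q_*\le C\min(\nu^2,1).$$

Combining these estimates, we get

$$8sA_1^2=2\,\mathbf E_bQ_*+o(1)\,\mathbf E_bV.\tag{15}$$

*The term $A_2$.* For $y\ge0$ we have $\max(|\omega|,|\omega-y|)\ge y/2$. Thus (5) gives

$$s|\lambda(y)|+|\lambda'(y)|\le C\max(1,y/2)^{-s/4}.$$

Since $r/(r-x)\le3$ on the support of $k$, we obtain

$$rs\,|d_r(x)-d_r(1)|\le C_r\min(|\nu|,1),$$

where $C_3=C$ and $C_r=Cs((r-2)/2)^{-s/4}$ for $r\ge5$. For $r=3$ and $\nu<-4$ we used $|\nu|(1+|\nu|/(2s))^{-s/4}\le C$.

We have $\sum_rC_r\le C$ and $(1-x)^2\mathbf 1_{x\le2}\le V/s$. Therefore

$$8sA_2\le Cs^{-1/2}\,\mathbf E_bV.\tag{16}$$

Substituting (14)–(16) into (11) gives

$$2s(L-\rho)\ge\mathbf E_bG-\kappa\,\mathbf E_b\nu-o(1)\,\mathbf E_bV,$$

where $o(1)$ does not depend on $N$ or $b$. Lemma 3 gives $\mathbf E_b\nu\le s/N$, and $0<\kappa\le2$ for large $s$. Lemma 5 now yields (12). ∎

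## Proof of Theorem 1

Fix $F$ with $s\ge s_0$. Constants $C_F$ may depend on $F$, but not on $N$ or $b$.

**Periodic and finite designs.** Let $X$ have period $\pi n$ and at most $n$ points per period. Take $N$ divisible by $n$, and apply Lemma 3 to the points of $X$ in $[0,2\pi N)$. Then $B$ vanishes on all of $X$. By (3) and (12),

$$\rho(X)\ge\rho+\frac cs\,\mathbf E_bV-\frac1N.\tag{17}$$

Letting $N\to\infty$ gives $\rho(X)\ge\rho$. Periodizing a finite design only adds observations, so assertion 3 follows.

**Uniqueness.** Suppose that such an $X$ has exactly $n$ points per period and $\rho(X)=\rho$. By (17), $\mathbf E_bV\to0$ as $N\to\infty$. The function $\beta(t)=\sum_xk(x)b_xe^{ixt}$ satisfies

$$\operatorname{Av}\big[|\beta-b|^2+|\beta'-i\beta|^2\big]\le C_F\,\mathbf E_bV\to0 .$$

For each $N$, choose a period of $X$ on which the mean of this integrand is at most its overall mean. On that period $e^{-it}\beta(t)$ is uniformly within $o(1)$ of a constant of modulus one.

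Translate this period to $[0,\pi n]$ and pass to a subsequence. Since $\operatorname{Im}\beta=0$ on $X$, there is a $\theta_0$ with $\sin(X_j+\theta_0)=0$ for all $j$. By its density, $X=\pi\mathbb Z-\theta_0$. This proves assertion 2.

**General designs.** Let $X$ be as in assertion 1. Fix $0<\epsilon<1$ and put $N=\lceil(1+2\epsilon)T/\pi\rceil$. For large $T$, at most $2N$ nodes satisfy $|X_j|\le(1+\epsilon)T$. Apply Lemma 3 to these nodes.

By the density assumption, there is $\delta=\delta(T)>0$ tending to zero such that

$$\sum_{|X_j|>(1+\epsilon)T}(X_j-t)^{-2}\le\delta/2\qquad(|t|\le T).$$

Define

$$\Pi_t(u)=e^{-\delta u^2}\prod_{|X_j|>(1+\epsilon)T}\Big(1-\frac{u^2}{(X_j-t)^2}\Big).$$

Then $\Pi_t(0)=1$, and $\Pi_t\psi_t$ vanishes on $X-t$. We have $|\Pi_t(u+iv)|\le e^{-\delta u^2/2+3\delta v^2/2}$. Shifting the contour gives

$$|\hat\Pi_t(\zeta)|\le C\delta^{-1/2}e^{-\zeta^2/(6\delta)}.$$

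Expand $H_\theta$ in the $W_r$ and use Parseval's identity in $t$, as in Lemma 4. Then (6) gives

$$\operatorname{Av}\big[\psi_t(0)^2+\|\psi_t\|^2\big]\le C_F,\qquad\big(\operatorname{Av}\|(e^{i\zeta u}-1)\psi_t\|^2\big)^{1/2}\le C_F|\zeta|e^{C_F\zeta^2}.$$

Now $\Pi_t(u)-1=\frac1{2\pi}\int\hat\Pi_t(\zeta)(e^{i\zeta u}-1)\,d\zeta$. By Minkowski's inequality, the mean of $\|(\Pi_t-1)\psi_t\|^2$ over $[-T,T]$ is $O(\delta)$.

Apply (3) to $\Pi_t\psi_t$ for $|t|\le T$. By the Cauchy–Schwarz inequality, the set $T<|t|\le\pi N$ contributes at most $C_F\sqrt\epsilon$ to $L$ for large $T$. Hence

$$\frac1{2T}\int_{-T}^T\sigma_X^2\ge\frac1{2\pi N}\int_{-T}^T\sigma_X^2\ge L-C_F\sqrt\epsilon-O(\sqrt\delta).$$

Use (12), let $T\to\infty$, and then let $\epsilon\to0$. This proves assertion 1. ∎

## Optimal Knots of Interpolating Splines

Let $\mathsf W$ be a Wiener process, let $m$ be a positive integer, and put

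$$f(t)=\int_0^t\frac{(t-u)^{m-1}}{(m-1)!}\,d\mathsf W(u),\qquad t\in[0,1].$$

For a continuous weight $p>0$, the smallest error attainable with $n$ observations is

$$e_n=\inf_{X\subset[0,1],\ \#X\le n}\int_0^1p(t)\operatorname{Var}\big(f(t)\mid f(X_j),\,X_j\in X\big)\,dt .$$

By (2), the grid risk for $F=\omega^{-2m}$ is $\rho_h=K_mh^{2m-1}$, where

$$K_m=\frac1{2\pi}\int_{-\pi}^{\pi}\Big[Z_m(\omega)-\frac{Z_{2m}(\omega)}{Z_m(\omega)}\Big]d\omega,\qquad Z_m(\omega)=\sum_j(\omega+2\pi j)^{-2m}.$$

**Theorem 2.** *If $2m\ge s_0$, then*

$$\lim_{n\to\infty}n^{2m-1}e_n=K_m\Big(\int_0^1p(t)^{1/(2m)}dt\Big)^{2m}.$$

*The limit is attained by the quantiles of levels $j/n$ of the density proportional to $p^{1/(2m)}$.*

The new part is the lower bound over all designs. The upper bound goes back to Speckman, and we include its short proof.

*Proof.* Let $\ell$ be a finite combination of point values of derivatives of order less than $m$, and suppose that it annihilates polynomials of degree less than $m$. Plancherel's identity for its Peano kernel gives

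$$\mathbf E\,\ell(f)^2=\frac1{2\pi}\int|\ell(e^{i\omega\,\cdot})|^2\omega^{-2m}d\omega.\tag{18}$$

*Lower bound.* Split $[0,1]$ into $J$ equal intervals, and reveal $f,f',\dots,f^{(m-1)}$ at their endpoints. This can only reduce the error. The vector of these derivatives is Markov. Hence, on an interval $I$, the best predictor uses only the endpoint data and the $n_I$ interior nodes.

After subtracting its Taylor polynomial at the left endpoint, $f$ on $I$ is independent of the past. The prediction error is a functional of this difference. It therefore has the form $\ell_t(f)$, where $\ell_t$ annihilates polynomials of degree less than $m$ and has coefficients bounded in $t\in I$.

At each endpoint, replace the derivative data by those of the Lagrange polynomial through $m$ points of $I$ tending to that endpoint. The new functionals annihilate the same polynomials and converge to $\ell_t(f)$ in mean square, uniformly in $t$. They are the errors of interpolation formulas with at most $n_I+2m$ nodes. By (18) and assertion 3 of Theorem 1,

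$$\int_I\mathbf E\,\ell_t(f)^2\,dt\ge K_m|I|^{2m}(n_I+2m)^{1-2m}.$$

Since $\sum_In_I\le n$, Hölder's inequality gives

$$e_n\ge K_m(n+2mJ)^{1-2m}\Big(\sum_I|I|\min_Ip^{1/(2m)}\Big)^{2m}.$$

Multiply by $n^{2m-1}$, let $n\to\infty$, and then let $J\to\infty$.

*Upper bound.* Take the stated quantiles and fix $R\ge m$. On a cell of length $h$, use the best formula that is exact for polynomials of degree less than $m$ and has $R$ neighboring nodes on each side. After translation and rescaling by $h$, these nodes tend to $-R+1,\dots,R$, uniformly over the cells.

By (18) and continuity in the nodes, the unweighted error of the cell is $(K_{m,R}+o(1))h^{2m}$. By (1) and monotone convergence, $K_{m,R}\downarrow K_m$ as $R\to\infty$. On the $O(R)$ boundary cells, local polynomial formulas give a total error $O(n^{-2m})$.

A cell at $t$ has length $h\sim n^{-1}p(t)^{-1/(2m)}\int_0^1p^{1/(2m)}$. Sum over the cells with weight $p$, let $n\to\infty$, and then let $R\to\infty$. ∎
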